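# On exact transitions and least entropy production by Langevin–Kramers dynamics with tunable inertia

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Langevin–Kramers dynamics, at fixed friction and temperature, driven by a Hamiltonian of kinetic-plus-potential form. Both the potential and the mass tensor are controls. They depend smoothly on position and time and are subject to no a priori bounds. We prove that, in every dimension, such a Hamiltonian joins any two Maxwell–Boltzmann equilibria with smooth potentials *exactly*, in any positive time. If the two position marginals have finite second moments, the infimum of the entropy production over these exact transitions is their squared Wasserstein distance divided by the duration. This is the over-damped value, obtained with no separation of scales in the end states. On a torus, if a uniform force is allowed and the horizon is long enough, an arbitrarily weak modulation of the mass already gives exact transitions. The proofs combine a family of locally Maxwellian solutions with Nash's corrugations and a Newton iteration.

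## 1. Introduction

A small system in a heat bath, left to itself, reaches equilibrium only asymptotically. Resetting a memory or running an engine asks for more. The system should pass from one equilibrium to another in a set time, and dissipate as little as possible. For over-damped dynamics this problem is well understood. The driving force can be read off from the desired evolution of the density, and the least entropy production is given by optimal mass transport [2, 3, 4].

With inertia the state is a density on phase space, and even the existence of a steering protocol is a difficulty. Muratore-Ginanneschi [1] posed the problem for general control Hamiltonians. He derived extremal equations and solved them for Gaussian states. He also showed that the over-damped minimum is a lower bound, and recovered it asymptotically when position and momentum scales separate. His closing discussion raises two questions about kinetic-plus-potential Hamiltonians. Can they steer the system between assigned states? If so, how is the infimum of the entropy production approached?

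Later work on non-Gaussian optimal transitions has regularized the cost and expanded around the over-damped limit [5, 6], or replaced the final condition by a penalty in order to avoid the controllability question [7]. Exact protocols are known for harmonic traps [8]. Momentum-dependent auxiliary Hamiltonians are known in closed form for translated and power-law traps [9]. We refer to [10, 11] for further discussion.

Here we keep the kinetic-plus-potential form, so that the Hamiltonian is quadratic and even in the momentum, and we count the mass tensor among the controls. For this class, and for equilibrium end states, we answer both questions. *Any two smooth equilibria can be joined exactly in any time.* Moreover, *when the position marginals have finite second moments, the over-damped bound is the infimum of the entropy production.* The mass is fixed in the closing discussion of [1]. Some enlargement of that class is necessary for the first statement, as section 9 explains.

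Section 2 states the results and section 3 recalls the lower bound. In section 4 we find a large family of exact solutions whose momentum distribution is Gaussian at each position. Moving the particles distorts the momentum covariance, and only heat exchange can repair the distortion. In section 5 we show that fine travelling ripples do this exactly, and at negligible cost, for maps that act separately on each coordinate. Section 6 removes small residual errors by an infinite sequence of such maps which remains smooth in time. Section 7 shows that these maps suffice for nearly optimal transport, and section 8 assembles the proof.

## 2. Model and results

We use the dynamics of [1], with unit friction and temperature:

$$
dq_t=\partial_pH\,dt,\qquad dp_t=-(\partial_qH+\partial_pH)\,dt+\sqrt2\,d\omega_t .
\tag{1}
$$

Here $q,p\in\mathbb R^d$ and $\omega$ is a Wiener process. A *protocol* is a Hamiltonian

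$$
H(q,p,t)=\tfrac12\,p\cdot M^{-1}(q,t)\,p+U(q,t),
\tag{2}
$$

where $M$ is symmetric and positive definite, and $M,U$ are smooth on $\mathbb R^d\times[0,T]$. Throughout, smooth means $C^\infty$.

Write the density of the process as $m=e^{-S}$ and put $A=H-S$. The Fokker–Planck equation and the entropy production are [1]

$$
\partial_tS+\partial_pA\cdot\partial_qS-\partial_qA\cdot\partial_pS-\partial_pS\cdot\partial_pA+\Delta_pA=0,
\tag{3}
$$

$$
\mathcal E=\int_0^T\!dt\int m\,|\partial_pA|^2\,dq\,dp .
\tag{4}
$$

The end states are the equilibria

$$
m_{\rm i}(q,p)=(2\pi)^{-d/2}e^{-|p|^2/2}\rho_{\rm i}(q),\qquad \rho_{\rm i}=e^{-U_{\rm i}},\qquad {\rm i}={\rm o},{\rm f},
$$

with $\int\rho_{\rm i}=1$. A protocol *steers* $m_{\rm o}$ to $m_{\rm f}$ if the solution of (1) started from $m_{\rm o}$ does not explode on $[0,T]$, has a smooth positive density, and has density $m_{\rm f}$ at time $T$. We write $\mathcal W_2$ for the quadratic Wasserstein distance.

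**Theorem 1.** *Let $d\ge1$ and $T>0$. Let $U_{\rm o},U_{\rm f}$ be smooth functions on $\mathbb R^d$, normalized as above.*

*(i) There is a protocol that steers $m_{\rm o}$ to $m_{\rm f}$, with $(M,U)=(\mathbb 1,U_{\rm o})$ at time $0$ and $(M,U)=(\mathbb 1,U_{\rm f})$ at time $T$.*

*(ii) If $\rho_{\rm o}$ and $\rho_{\rm f}$ have finite second moments, then over all such protocols*

$$
\inf\mathcal E=\frac{\mathcal W_2(\rho_{\rm o},\rho_{\rm f})^2}{T}.
$$

On a torus $\mathbb R^d/L\mathbb Z^d$ we require $M$ and $\partial_qU$ to be periodic. Thus $U$ may contain a linear term, which is a uniform force.

**Theorem 2.** *For smooth equilibria on a torus, statement (i) holds for every $T>0$. Moreover, given the equilibria, an integer $r$ and $\varepsilon>0$, there is $T_0$ such that for $T\ge T_0$ the protocol can be chosen with $\|M-\mathbb 1\|_{C^r}\le\varepsilon$.*

Below, position densities are smooth and positive, $B_R$ is the closed ball of radius $R$ about the origin, and $K$ denotes constants that may change from line to line.

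## 3. The lower bound

The following bound is from [1, section 5]; see also [12]. We include the argument because our protocols obey no growth conditions.

**Proposition 3.1.** *If $\rho_{\rm o},\rho_{\rm f}$ have finite second moments, every steering protocol satisfies $\mathcal E\ge\mathcal W_2(\rho_{\rm o},\rho_{\rm f})^2/T$.*

*Proof.* Assume $\mathcal E<\infty$ and let $\rho=\int m\,dp$. Multiply $m\,\partial_pA=m\,\partial_pH+\partial_pm$ by $\partial_pH$ and integrate by parts in $p$, using a cutoff. This gives

$$
\int m|\partial_pH|^2dp\le\int m|\partial_pA|^2dp+2\rho\operatorname{tr}M^{-1}.
$$

Hence $m\,\partial_pH$ and $\partial_pm$ are integrable over all momenta and bounded sets of $(q,t)$. In particular $\int\partial_pm\,dp=0$ almost everywhere. By (1), $\rho$ therefore solves the continuity equation with velocity $\mathrm E[\partial_pA\mid q]$. Jensen's inequality bounds the kinetic action of this velocity by $\mathcal E$. That action is at least $\mathcal W_2^2/T$ by the Benamou–Brenier inequality [13, chapter 8]. ∎

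## 4. Locally Maxwellian solutions

A *motion* on a time interval consists of a vector field $v(q,t)$, a positive definite symmetric matrix field $C(q,t)$ and a scalar $\kappa(t)<1$. We require that $v$, $C$, $C^{-1}$ and $\kappa$ be smooth and bounded with all derivatives, that $v$ and $Cv$ be curl-free, and that

$$
\partial_tC+(v\cdot\nabla)C+Dv^{\top}C+C\,Dv=2\kappa\,\mathbb 1 .
\tag{5}
$$

Let $X_t$ be the flow of $v$ and put $\hat C_t=DX_t^{\top}\,C(X_t,t)\,DX_t$. Then (5) is equivalent to

$$
\partial_t\hat C_t=2\kappa\,DX_t^{\top}DX_t .
\tag{6}
$$

**Proposition 4.1.** *Take a motion, and let $\rho$ be any probability density transported by its flow. Put $M=C/(1-\kappa)$ and $\bar p=Mv$. Define $\phi$ and $U$ by*

$$
\nabla\phi=-\partial_t\bar p-\nabla(v\cdot\bar p)-v,\qquad\phi(0,t)=0,
$$

$$
U=\phi+\tfrac12\,v\cdot\bar p-(1-\kappa)\ln\frac{\rho}{\sqrt{\det C}} .
\tag{7}
$$

*Let $m$ be the density with position marginal $\rho$ and with Gaussian conditional momentum law of mean $\bar p$ and covariance $C$. Then $m$ is the law of a non-exploding solution of (1)–(2), and*

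$$
\mathcal E=\int dt\int\rho\,\bigl(|v|^2+\kappa^2\operatorname{tr}C^{-1}\bigr)\,dq .
\tag{8}
$$

*Proof.* The function $\phi$ exists because $v$ and $\bar p$ are curl-free. Completing the square shows that, up to a function of time,

$$
A=-\kappa S+v\cdot p+\phi .
$$

Put $y=\partial_pS=C^{-1}(p-\bar p)$, so that $\partial_pA=v-\kappa y$. Let $\mathcal D=\partial_t+v\cdot\partial_q-(Dv^\top p)\cdot\partial_p$. Equation (3) becomes

$$
\mathcal DS=y\cdot(v+\nabla\phi)-\kappa|y|^2+\kappa\operatorname{tr}C^{-1}.
\tag{9}
$$

The operator $\mathcal D$ is the time derivative at fixed $x=X_t^{-1}(q)$ and $\xi=DX_t^\top p$. In these variables, with $\bar\xi=DX_t^\top\bar p$ and $\rho_0$ the initial density,

$$
S=\tfrac12(\xi-\bar\xi)\cdot\hat C^{-1}(\xi-\bar\xi)+\tfrac12\ln\det(2\pi\hat C)-\ln\rho_0(x).
$$

Since $D\bar p$ is symmetric,

$$
\partial_t\bar\xi=DX_t^\top\bigl[\partial_t\bar p+\nabla(v\cdot\bar p)\bigr]=-DX_t^\top(v+\nabla\phi).
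$$

Differentiating $S$ and using (6) now gives (9).

Given $q$, the vector $y$ is centred with covariance $C^{-1}$. This yields (8). It also shows that $\partial_pH=v+(1-\kappa)y$ has bounded mean square, so Lemma A.1 in the appendix identifies $m$ with the law of the process. ∎

A Gaussian Ansatz in the velocity is used at fixed mass in [8], and the generator $v\cdot p$ is familiar from [10]. With a variable mass, $v$ need no longer be affine. The quantity $1-\kappa$ is the kinetic temperature.

We call a motion *balanced* if $v$, $C-\mathbb 1$ and $\kappa$ vanish to infinite order at both ends of its time interval. By Proposition 4.1, a balanced motion carries any equilibrium to the equilibrium whose position density is the image under the final map of the flow. Balanced motions can be concatenated.

The *$r$-size* of a motion is the space-time $C^r$ norm of $(v,C-\mathbb 1,\kappa)$. Its $r$-size *on a ball* is the same norm with $q$ restricted to that ball.

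## 5. Heat exchange by travelling ripples

A *separable path* is a smooth family of maps which, in some orthonormal frame, has the form

$$
X_\sigma(x)=\bigl(X^1_\sigma(x_1),\dots,X^d_\sigma(x_d)\bigr),\qquad X_0=\mathrm{id}.
$$

Each $X^i_\sigma$ is an increasing diffeomorphism of the line, equal to the identity outside a fixed bounded interval. The end point is a *separable map*.

A *word* is a finite succession of separable paths, possibly in different frames. If $X_\sigma$ is the resulting path of diffeomorphisms, its *length* relative to an initial density $\rho$ is $\int\|\partial_\sigma X_\sigma\|_{L^2(\rho)}d\sigma$. A word *spares* a ball if it fixes a neighbourhood of that ball pointwise throughout.

**Proposition 5.1.** *Take a word of length $\ell$, numbers $\tau,\varepsilon>0$ and an integer $r$. There is a balanced motion of duration $\tau$ with the same final map and with $\mathcal E\le\ell^2/\tau+\varepsilon$. If the word spares a ball, the motion can also be given $r$-size at most $\varepsilon$ on that ball.*

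*Proof.* **First step: reduction.** Run the paths with $\kappa=0$ at nearly constant speed, starting and stopping smoothly, and leave a short pause before each. Their total contribution to (8) can be made at most $\ell^2/\tau+\varepsilon/2$.

Consider one path, with final map $\Phi$, and restart the flow at the beginning of its pause. While the path is run, $\hat C$ is constant. It will therefore end with $C=\mathbb 1$ if, during the pause, we change $\hat C$ from $\mathbb 1$ to

$$
D\Phi^\top D\Phi=\operatorname{diag}\bigl(1+f_i(x_i)\bigr)
$$

and return the flow to the identity. We do this with separable maps in the frame of the path. By (6), $C$ then stays diagonal, with its $i$-th entry depending only on $q_i$ and $t$. Hence $v$ and $Cv$ are curl-free. We treat one coordinate at a time, and write $x=x_i$ and $f=f_i$.

**Second step: ripples.** We use a version of Nash's corrugations [14]. Let $P$ be smooth and $1$-periodic, with mean zero and $P'\ge-1$. Then $|P|\le1$, whereas $\Lambda^2=\int_0^1P'^2$ can be made as large as we wish. For an amplitude $b(x)\ge0$ and a wave number $\nu\ge0$, set

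$$
Z(x)=x+\sigma\,b(x)\,P(\nu x+s).
$$

A *stroke* $(\pm,b,\nu)$ raises $\sigma$ from $0$ to $1$, then raises $s$ from $0$ to $1$, and then lowers $\sigma$ to $0$. We use fixed smooth monotone time profiles, and set $2\kappa=\pm\lambda\dot s$ with $0<\lambda\le1$. The functions $P$, $P'$ and $PP'$ have mean zero. By (6), the stroke therefore adds exactly

$$
\pm\lambda\Bigl(1+b'^2\int_0^1P^2+\nu^2\Lambda^2b^2\Bigr)
$$

to the $i$-th entry of $\hat C$. It adds $\pm\lambda$ to the other diagonal entries.

Let $\chi\ge0$ be a cutoff equal to one on the support of $f$. If a ball is spared, let $\chi$ vanish near its projection on the axis. Put

$$
g_\pm=\chi\,\Bigl[\tfrac12\bigl(\sqrt{1+f^2}\pm f\bigr)\Bigr]^{1/2},\qquad b_\pm=\frac{g_\pm}{\nu\Lambda\sqrt\lambda}.
$$

Perform the four strokes

$$
(+,b_+,\nu),\quad(+,b_-,0),\quad(-,b_-,\nu),\quad(-,b_+,0).
\tag{10}
$$

Their net effect is to add $g_+^2-g_-^2=f$ to the $i$-th entry and nothing to the others.

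**Third step: parameters.** Given $\lambda$, choose $\Lambda$ so large that $\nu b_\pm\le1/4$. Then choose $\nu$ so large that $|b_\pm'|\le1/4$. This ensures $Z'\ge1/2$.

Each entry of $\hat C$ first increases and then decreases to its positive final value, with bounds independent of $\lambda,\Lambda,\nu$. The total variation in time of $\ln\det\hat C$ is therefore uniformly bounded. By (6),

$$
\kappa^2\operatorname{tr}C^{-1}(X_t,t)=\tfrac12\,\kappa\,\partial_t\ln\det\hat C_t .
$$

Since $\kappa=O(\lambda)$, the second term of (8) is $O(\lambda)$. On the spared ball $v=0$ and $C=(1+2\int\kappa\,dt)\mathbb 1$, so the $r$-size there is also $O(\lambda)$. Finally, for fixed $\lambda$ and $P$, the velocity during the strokes is $O(1/\nu)$. It remains to take $\lambda$ small, which also ensures $\kappa<1$, and then $\nu$ large. ∎

We also need a periodic version, with estimates for small maps. Fix the lattice $L\mathbb Z^d$. A *wave map* is the time-one map of $\nabla\psi$, where $\psi=a\cos(k\cdot q+\vartheta)$ is periodic and $k\ne0$. Its *strength* is $\alpha=|a||k|^2$.

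**Lemma 5.2.** *For $0<\tau\le1$, every wave map is the final map of a periodic balanced motion of duration $\tau$. Suppose that $N\ge\max(1,|k|)$ and that $\alpha^{1/4}/\tau$ is below a fixed constant. Then the motion can be chosen so that, for every $r$, its $r$-size is at most*

$$
K_r\,\alpha^{1/4}(N/\tau)^{r+1}.
$$

*Proof.* Equation (5) is invariant under conjugation of the flow by similarities. It is also invariant under changes of time scale, which multiply $v$ and $\kappa$ by the same factor. We may thus consider the time-one map $Y_\alpha$ of $\dot x=\alpha\sin x$. The preceding construction, with $\chi=1$ and $2\pi\nu$ an integer, gives the first assertion.

For the second, write $Y_\alpha'^2-1=\alpha F(x,\alpha)$. Here $F$ is smooth, and $|F|<3$ for small $\alpha$. Put $\alpha=\mu^4$ and use (10) with a fixed $P$ and

$$
\nu=\frac1{2\pi},\qquad\lambda=\mu^2,\qquad g_+=\mu^2\sqrt{4+F},\qquad g_-=2\mu^2 .
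$$

Follow the strokes by the path $Y_{\sigma\alpha}$, all within unit time. The amplitudes $b_\pm$ are $\mu$ times smooth functions. The motion therefore depends smoothly on $\mu$ and is trivial at $\mu=0$, so its $r$-size is at most $K_r\mu$. Rescaling space and time gives the bound. ∎

## 6. Removal of small errors

**Proposition 6.1.** *Let $\bar\rho$ be a smooth positive periodic function, let $\tau,\varepsilon>0$, and let $r$ be an integer. Suppose that $\rho$ is periodic, has the same mass per cell, and is close enough to $\bar\rho$ in $C^\infty$. Then $\rho$ is carried exactly to $\bar\rho$ by a periodic balanced motion of duration $\tau$ and $r$-size at most $\varepsilon$.*

*Proof.* We use a Newton scheme with truncation, in the manner of Moser [15]. We may assume $\tau\le1$. Write $\|\cdot\|_s$ for the $C^s$ norm. Set $\rho_0=\rho$ and $N_{n+1}=N_n^{3/2}$, with $N_0\ge2$ to be chosen.

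**First step: the iteration.** Given $\rho_n$, let $f=\rho_n-\bar\rho$, $\delta_n=\|f\|_0$ and $N=N_n$. We assume that $\delta_jN_j^{d+2}\le1$ for $j\le n$, and verify this below.

Solve $\nabla\cdot(\bar\rho\nabla\psi)=f$ with $\psi$ of mean zero. Let $\psi_N$ be the part of its Fourier series with $|k|\le N$. It is a sum of at most $KN^d$ cosines, with amplitudes at most $K\delta_n$. Apply the corresponding wave maps one after another to obtain $\rho_{n+1}$.

Equivalently, we transport $\rho_n$ by a field $u_\sigma$, piecewise constant in $\sigma$, for a time at most $KN^d$. This field satisfies

$$
\int u_\sigma\,d\sigma=\nabla\psi_N,\qquad\|u_\sigma\|_j\le K_j\delta_nN^{j+1}.
$$

Let $\varrho_\sigma$ be the transported density. Differentiating the continuity equation shows that $\sum_{j\le s}N^{s-j}\|\varrho_\sigma\|_j$ grows at relative rate at most $K_s\delta_nN^2$. Gronwall's inequality and interpolation give

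$$
\|\varrho_\sigma\|_s\le K_s(\|\rho_n\|_s+N^s).
$$

For $s\ge1$, the numbers $z_n=\|\rho_n\|_sN_n^{-2s/3}$ thus obey $z_{n+1}\le K_s(z_nN_n^{-s/3}+1)$, and are bounded. Hence

$$
\|f\|_s\le K_sN^{2s/3},\qquad\|\varrho_\sigma\|_2\le KN^2 .
\tag{11}
$$

From here on $K_s$ may depend on a bound for $\|\rho_0\|_s$, but not on $n$ or $N_0$.

**Second step: the new error.** The continuity equation gives

$$
\rho_{n+1}-\bar\rho=\nabla\cdot\bigl(\bar\rho\,\nabla(\psi-\psi_N)\bigr)-\int\nabla\cdot\bigl((\varrho_\sigma-\bar\rho)u_\sigma\bigr)\,d\sigma .
$$

For $s>d$, elliptic regularity bounds the first term by $K_sN^{d-s}\|f\|_s$. For the second term we use

$$
\int\|u_\sigma\|_1d\sigma\le K\delta_nN^{d+2},\qquad\|\varrho_\sigma-\bar\rho\|_1\le\|f\|_1+K\delta_nN^{d+5},
$$

and the interpolation inequality $\|f\|_1\le K_s(N\delta_n+N^{1-s}\|f\|_s)$. With (11) and $\beta=2d+7$, we obtain

$$
\delta_{n+1}\le K_sN_n^{\beta}\bigl(\delta_n^2+N_n^{-s/3}\bigr).
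\tag{12}
$$

Let $\gamma=4(d+2)(r+2)+4$, which exceeds $2\beta+2$, and take $s=6\gamma$. Require

$$
\|\rho_0-\bar\rho\|_s\le1,\qquad N_0\ge2K_s,\qquad\delta_0\le N_0^{-\gamma}.
$$

Then (12) gives $\delta_n\le N_n^{-\gamma}$ for all $n$, by induction. This justifies the assumption of the first step.

The decay improves itself. Suppose $\delta_n=O(N_n^{-\gamma'})$ with $\gamma'\ge\gamma$. Then (12), with $s\ge6\gamma'$, gives the same statement with exponent $(4\gamma'-2\beta)/3\ge\gamma'+2/3$. Therefore $\delta_n$ decays faster than every power of $N_n$.

**Third step: execution in finite time.** Give step $n$ the duration $2^{-n-1}\tau$, divided equally among its wave maps. Their strengths are at most $K\delta_nN_n^2$, and $2^n\le KN_n$. For large $N_0$, Lemma 5.2 therefore realizes step $n$ with $j$-size at most

$$
K_{j,\tau}\,\delta_n^{1/4}N_n^{(d+2)(j+2)}\qquad\text{for every }j .
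$$

For each $j$ this tends to zero as $n\to\infty$. The concatenated motion thus extends smoothly to the final time and is balanced. Its flow carries $\rho$ to $\lim\rho_n=\bar\rho$. Its $r$-size is at most $K_{r,\tau}/N_0$, which is below $\varepsilon$ for large $N_0$. ∎

**Corollary 6.2.** *Let densities $\rho^{(k)}$ on $\mathbb R^d$ converge to $\rho_{\rm f}$ in $C^\infty(B_{R+3})$. Fix $\tau>0$ and $r$. For large $k$ there are balanced motions of duration $\tau$ that carry $\rho^{(k)}$ to a density equal to $\rho_{\rm f}$ on $B_R$. Their $r$-sizes and entropy productions tend to zero.*

*Proof.* Choose a large period and a positive periodic $\bar\rho$ equal to $\rho_{\rm f}$ on $B_{R+3}$. Cut off $\rho^{(k)}-\rho_{\rm f}$ and correct its mass outside $B_{R+2}$. This gives periodic functions $\bar\rho^{(k)}\to\bar\rho$ with the same mass per cell, equal to $\rho^{(k)}$ on $B_{R+1}$. Apply Proposition 6.1 to them. For large $k$ the flow displaces points by less than one, so the images of $\rho^{(k)}$ and $\bar\rho^{(k)}$ agree on $B_R$. The entropy production is controlled by (8). ∎

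*Proof of Theorem 2.* Let $\rho_\sigma=(1-\sigma)\rho_{\rm o}+\sigma\rho_{\rm f}$ and solve $\nabla\cdot(\rho_\sigma\nabla\psi_\sigma)=\rho_{\rm o}-\rho_{\rm f}$. The flow of $\nabla\psi_\sigma$ carries $\rho_{\rm o}$ to $\rho_{\rm f}$. By Fourier truncation and the Lie–Trotter formula, its final map is a $C^\infty$ limit of finite products of wave maps. Realize a sufficiently accurate product in time $T/2$ by Lemma 5.2. Finish with Proposition 6.1 in the remaining time, and apply Proposition 4.1.

For the second assertion, note that reversing time and changing the signs of $v$ and $\kappa$ preserves (5). Being joined by a balanced motion of a given small $r$-size is therefore an equivalence relation on densities. Its classes are open by Proposition 6.1, so the whole segment $\rho_\sigma$ lies in one class. Since $M=C/(1-\kappa)$, the claim follows. For longer horizons we add an interval of rest. ∎

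## 7. Mass transport by separable maps

In this section $d\ge2$. For a bounded open box $Q$, let $\mathrm{Diff}_0(Q)$ be the group of smooth diffeomorphisms joined to the identity by an isotopy compactly supported in $Q$. We use two classical theorems.

- (Moser [16].) If two smooth positive densities differ by a function of zero integral that is compactly supported in $Q$, some element of $\mathrm{Diff}_0(Q)$ carries one to the other.
- (Thurston [17].) The group $\mathrm{Diff}_0(Q)$ is simple.

### 7.1. Approximation inside a box

A *ridge map* with unit normal $e$ is a map $x\mapsto x+u(e\cdot x)\,e$, with $u\in C_c^\infty(\mathbb R)$ and $u'>-1$. It is separable.

**Lemma 7.1.** *Let $\Gamma$ be a non-empty open set of unit vectors. Every element of $\mathrm{Diff}_0(Q)$ is a $C^\infty$ limit of maps that are compactly supported in $Q$ and are finite products of ridge maps with normals in $\Gamma$.*

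*Proof.* Let $G$ be the group generated by these ridge maps, and $\bar G$ its closure for local $C^\infty$ convergence.

**First step.** We show that $\mathrm{Diff}_0(Q)\subset\bar G$, by the usual Lie bracket argument (compare [18]). Call a complete vector field *good* if its flow lies in $\bar G$. The fields $u(e\cdot x)e$ with $e\in\Gamma$ and $u\in C_c^\infty$ are good, and so are their sums, by the Lie–Trotter formula. The powers $(e\cdot x)^n$, $e\in\Gamma$, span the polynomials. By approximation, $\nabla a$ is good for every $a\in C_c^\infty(\mathbb R^d)$.

Compactly supported good fields form a Lie algebra. The identity

$$
[\nabla a,\nabla b]=\nabla(\nabla a\cdot\nabla b)-2\,\nabla^2a\,\nabla b
$$

shows that $\nabla^2a\,\nabla b$ is good. Taking $a$ equal to $x_i^2/2$ or $x_i^3/6$ near the support of $b$, we find that $(\partial_ib)e_i$ and $x_i(\partial_ib)e_i$ are good. So is

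$$
b\,e_i=\partial_i(x_ib)\,e_i-x_i(\partial_ib)\,e_i .
$$

Thus all compactly supported fields are good. Time-dependent fields are treated by piecewise constant approximation.

**Second step.** We find a non-trivial element of $G\cap\mathrm{Diff}_0(Q)$. The commutator of two maps of bounded displacement is supported within bounded distance of each of their supports. An iterated commutator of $d$ ridge maps with independent normals therefore has compact support.

It can be chosen non-trivial. Indeed, suppose $w(x)\ne x$. Choose the next normal $e\in\Gamma$ independent of the earlier ones and with $e\cdot w(x)\ne e\cdot x$. A ridge map with this normal that fixes $x$ and moves $w(x)$ does not commute with $w$.

Scaling the profiles down to zero gives a compactly supported isotopy to the identity. Conjugation by a homothety and a translation places it in $Q$.

**Third step.** The elements of $\mathrm{Diff}_0(Q)$ that can be approximated as in the statement form a subgroup, which is non-trivial by the second step. It is also normal. To see this, let $w\in G$ be compactly supported in $Q$, let $\Psi\in\mathrm{Diff}_0(Q)$, and let $g_n\in G$ converge to $\Psi$. Then $g_nwg_n^{-1}$ is eventually supported in $Q$ and converges to $\Psi w\Psi^{-1}$. Thurston's theorem concludes the proof. ∎

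These products may be very long. We make their cost harmless by shrinking the box, acting there, and expanding it again. Similar squeezing is used in the study of geodesic distance on diffeomorphism groups [19].

**Lemma 7.2.** *Let $Q_j$ be finitely many disjoint boxes, $y_j$ points, and $D$ a locally bounded function. Suppose that, for every small $\eta>0$, a separable map $\Sigma_\eta$ acts on each $Q_j$ as the homothety of ratio $\eta$ about $y_j$, and that $|\Sigma_\eta(x)-x|\le D(x)$.*

*Let $\rho'-\rho$ be compactly supported in $\bigcup Q_j$, with zero integral on each box, and let $\varepsilon>0$. Then there are words of length at most*

$$
\|D\|_{L^2(\rho)}+\|D\|_{L^2(\rho')}+\varepsilon
$$

*whose final maps are supported in $\bigcup Q_j$ and converge in $C^\infty$ to a map carrying $\rho$ to $\rho'$.*

*Let $\Gamma$ be a non-empty open set of unit vectors. The words can be chosen to spare a given ball if each $\Sigma_\eta$ fixes a neighbourhood of it and it meets no hyperplane through a point $y_j$ with normal in $\Gamma$.*

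*Proof.* Approximate Moser's map in $Q_j$ by a product $w_j$ from Lemma 7.1. Let $w_{j,\eta}$ be its conjugate by the homothety about $y_j$. Since $w_j$ is supported in $Q_j$,

$$
\prod_jw_j=\Sigma_\eta^{-1}\circ\prod_jw_{j,\eta}\circ\Sigma_\eta .
$$

Run $\Sigma_\eta$ by linear interpolation from the identity, and its inverse along the same path backwards. Their lengths are bounded by the $L^2$ norms of $D$ for the initial and the final density. The middle factor consists of a fixed number of ridge maps with displacements $O(\eta)$, so its length is $O(\eta)$. These maps are supported within $O(\eta)$ of hyperplanes through the $y_j$ with normals in $\Gamma$. Choose the $w_j$ first and then $\eta$. ∎

The lemma can be applied finitely many times in succession. Indeed, the ratio of each actual intermediate density to the intended one tends uniformly to one.

### 7.2. The bulk of the mass

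**Proposition 7.3.** *Assume that $\rho_{\rm o},\rho_{\rm f}$ have finite second moments, and fix $R,\varepsilon>0$. There are words of length at most $\mathcal W_2(\rho_{\rm o},\rho_{\rm f})+\varepsilon$ that carry $\rho_{\rm o}$ to densities converging to $\rho_{\rm f}$ both in $\mathcal W_2$ and in $C^\infty(B_R)$.*

*Proof.* **First step: convergence in $\mathcal W_2$.** Let $\Phi$ be the optimal transport map [20] and let $0<\delta<1$. Choose a continuous, compactly supported field $u$ with $\|\Phi-\mathrm{id}-u\|_{L^2(\rho_{\rm o})}<\delta$. Put $V=1+\sup|u|$.

Take a cube containing the support of $u$, outside which $\rho_{\rm o}$ has mass less than $\delta^2/(dV^2)$. Divide it into equal cells of diameter less than $\delta$, on which $u$ varies by less than $\delta$. Call their centres $x_j$. Since $d\ge2$, we can choose $u_j$ within $\delta$ of $u(x_j)$ so that the points $x_j+\sigma u_j$ never collide for $0\le\sigma\le1$.

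Near each value of $\sigma$ there is a frame in which, on every axis, these points have distinct coordinates. A sum of narrow disjoint bumps in each coordinate then gives a separable velocity field that moves all the points as prescribed. Its speed is at most $\sqrt d\,V$ everywhere. By compactness, finitely many frames suffice, and we obtain a word.

Precede this word by a separable map, of displacement at most $\delta$, that squeezes nearly all of each cell towards its centre. Let the squeezing become complete. By dominated convergence, the total length is eventually at most $\mathcal W_2+K\delta$, and the final map is within $K\delta$ of $\Phi$ in $L^2(\rho_{\rm o})$. Here $K$ is absolute. The resulting densities $\rho'$ therefore converge to $\rho_{\rm f}$ in $\mathcal W_2$ as $\delta\to0$.

**Second step: smooth convergence.** Fix $h>0$ and a smooth partition of unity $\chi_j$ subordinate to the boxes $Q_j=h\bigl(j+(-3/4,3/4)^d\bigr)$, $j\in\mathbb Z^d$. Summing over the finitely many boxes that meet $B_{R+1}$, set

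$$
\rho''=\rho'+\sum_j\chi_j\,(c_j\rho_{\rm f}-\rho'),\qquad c_j=\frac{\int\chi_j\rho'}{\int\chi_j\rho_{\rm f}} .
$$

Each summand has zero integral, and adding any subset of them to $\rho'$ leaves a positive density.

Group the indices into $2^d$ classes according to parity. The boxes of one class can be shrunk about their centres by a single separable map of displacement at most $h\sqrt d$. By Lemma 7.2, we pass from $\rho'$ to an arbitrarily good approximation of $\rho''$ with length at most $K_dh$.

Choose $h$ with $K_dh<\varepsilon/2$, and then let $\delta\to0$. Every $c_j$ tends to one. Hence $\rho''\to\rho_{\rm f}$ in $C^\infty(B_R)$, and also weakly with convergence of second moments. ∎

### 7.3. The tails

Put $\Theta_R(\rho)^2=\int_{|x|>R}|x|^2\rho\,dx$, possibly infinite, and $c=1/(16\sqrt d)$.

**Proposition 7.4.** *Let $\rho,\tilde\rho$ be probability densities whose difference has compact support in $\{|x|\ge R\}$. There are words that spare $B_{cR}$, have length at most $K_d\bigl(\Theta_{cR}(\rho)+\Theta_{cR}(\tilde\rho)\bigr)$, and carry $\rho$ to densities converging to $\tilde\rho$ in $C^\infty$. These densities equal $\tilde\rho$ outside a fixed compact set.*

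*Proof.* Write $\rho=\rho_*+f$ and $\tilde\rho=\rho_*+\tilde f$. Here $\rho_*>0$, and $f,\tilde f\ge0$ are smooth and compactly supported in a shell $R/2<|x|<R'$, with $R'>2R$. One can take $f=(1-\delta)\zeta\rho$, where $\zeta$ is a cutoff equal to one on the support of $\rho-\tilde\rho$ and $\delta$ is small.

Choose finitely many orthonormal frames, depending only on $d$, so that every unit vector has all its coordinates above $1/(2\sqrt d)$ in one of them. Let $a=2cR$. The boxes $(2a,R')^d$ in these frames cover the shell. Since the sphere $|x|=R$ is connected, any two boxes are linked by a chain of overlaps on it.

Split $f$ by a partition of unity. Replace each piece by a bump of the same mass in its box, within $|x|<2R$. Pass the bumps through the overlaps until all are multiples of one fixed bump. Then carry out the corresponding procedure for $\tilde f$ backwards.

This joins $\rho$ to $\tilde\rho$ by at most $K_d$ changes, each inside one box. The bumps have total mass at most $\int f\le4R^{-2}\Theta_{cR}(\rho)^2$. Every intermediate density therefore has $\Theta_{cR}$ at most $5(\Theta_{cR}(\rho)+\Theta_{cR}(\tilde\rho))$.

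Apply Lemma 7.2 to each change, with $y=(2a,\dots,2a)$ and $\Gamma=\{e:e\cdot y>a\}$. Choose each coordinate of $\Sigma_\eta$ so that it fixes $(-\infty,a]$, preserves $[a,2a]$, and moves no point beyond $2a$ to the right. We may then take $D(x)=|x|\,\mathbf 1_{|x|>a}$, and $B_{cR}$ is spared. ∎

## 8. Proof of Theorem 1

Fix $0<\varepsilon<T/2$ and times $T-\varepsilon=t_1<t_2<\cdots$ converging to $T$. Put $\tau_n=t_{n+1}-t_n$. We construct balanced motions on $[0,t_1]$ and on each $[t_n,t_{n+1}]$, and radii $R_n\uparrow\infty$, with the following properties for $n\ge1$.

- (a) The density $\rho_n$ at time $t_n$ equals $\rho_{\rm f}$ on $B_{R_n}$.
- (b) The motion on $[t_n,t_{n+1}]$ has $n$-size at most $2^{-n}$ on $B_{cR_n}$.
- (c) If the second moments are finite, it produces entropy at most $K_d\,\varepsilon2^{-n}$. The motion on $[0,t_1]$ produces at most $(\mathcal W_2+\varepsilon)^2/(T-2\varepsilon)+2\varepsilon$.

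**Dimension one.** Let $\Phi$ be the increasing diffeomorphism that carries $\rho_{\rm o}$ to $\rho_{\rm f}$. Choose compactly supported increasing diffeomorphisms $\Phi_n$ that equal $\Phi$ on $\Phi^{-1}(B_{n+1})$ and satisfy $|\Phi_n(x)|\le|x|+|\Phi(x)|+K$.

With finite second moments, $\Phi$ is optimal and $\Phi_n\to\Phi$ in $L^2(\rho_{\rm o})$. Passing to a subsequence, we may assume that in this norm

$$
\|\Phi_1-\mathrm{id}\|\le\mathcal W_2+\varepsilon,\qquad\|\Phi_{n+1}-\Phi_n\|^2\le\varepsilon2^{-n}\tau_n .
$$

Interpolate linearly from the identity to $\Phi_1$, and from $\Phi_n$ to $\Phi_{n+1}$. Proposition 5.1 gives (a)–(c), with $R_n=n$.

**Dimension at least two.** Suppose first that the second moments are finite. Choose $R_n\uparrow\infty$ with $\Theta_{cR_n}(\rho_{\rm f})^2<\varepsilon2^{-n}\tau_n$. Along with (a) we maintain

$$
\Theta_{cR_n}(\rho_n)^2<\varepsilon2^{-n}\tau_n .
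\tag{13}
$$

Note that $\Theta_R$ is continuous under $\mathcal W_2$ convergence to a density.

On $[0,T-2\varepsilon]$, realize by Proposition 5.1 a word from Proposition 7.3, with radius $R_1+3$. On $[T-2\varepsilon,t_1]$, apply Corollary 6.2. If the word is accurate enough, this gives (a) and (13) for $n=1$, and the second bound in (c).

Suppose that $\rho_n$ has been reached. Let $\zeta$ be a cutoff equal to one on $B_{R_{n+1}+3}$, and $\zeta'$ a cutoff equal to one on a much larger ball. Set

$$
\tilde\rho=(1-\zeta')\rho_n+\zeta'\bigl[\zeta+c'(1-\zeta)\bigr]\rho_{\rm f},
$$

with $c'$ fixed by normalization. As the larger ball grows, $c'\to1$ and $\tilde\rho\to\rho_{\rm f}$ in $L^1\bigl((1+|x|^2)dx\bigr)$. We may therefore assume that $\tilde\rho$ is positive and satisfies (13) with index $n+1$.

The difference $\tilde\rho-\rho_n$ has compact support in $\{|x|\ge R_n\}$. In the first half of $[t_n,t_{n+1}]$, realize by Proposition 5.1 a word from Proposition 7.4. This word spares $B_{cR_n}$, and its squared length is at most $K_d\,\varepsilon2^{-n}\tau_n$, provided $\tilde\rho$ was chosen close enough to $\rho_{\rm f}$. In the second half, apply Corollary 6.2 with radius $R_{n+1}$. If the word is accurate enough, (b) and (c) hold for $n$, while (a) and (13) hold for $n+1$.

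Without second moments, take $R_n=n$ and omit all cost estimates. For the first stage, define $\tilde\rho$ from $\rho_{\rm o}$ as above, and use Moser's theorem and Lemma 7.1 in one large box. The later stages are unchanged.

**Passage to the final time.** By (b), the fields $v$, $C-\mathbb 1$, $\kappa$ and all their derivatives tend to zero locally uniformly as $t\uparrow T$. By (a) and the continuity equation, so do $\rho-\rho_{\rm f}$ and all its derivatives. The functions $M$, $U$ and $m$ of Proposition 4.1 therefore extend smoothly to time $T$, with values $\mathbb 1$, $U_{\rm f}$ and $m_{\rm f}$. Lemma A.1 shows that $m$ is the law of the process on all of $[0,T]$. This proves (i).

Summing (c) gives

$$
\mathcal E\le\frac{(\mathcal W_2+\varepsilon)^2}{T-2\varepsilon}+K_d\,\varepsilon .
$$

Letting $\varepsilon\to0$ and using Proposition 3.1 proves (ii). ∎

## 9. Discussion

Theorem 1 shows that the bound of [1, section 5] is sharp already among Hamiltonians that are quadratic and even in the momentum. The Gaussian extremals of [1, section 7] are thus in general not global minimizers. Consider a small change $\Delta\sigma$ of the position standard deviation $\sigma$, with unit momentum variance at both ends. To leading order those extremals cost $(1+\sigma^{-2})(\Delta\sigma)^2/T$, whereas the infimum is $(\Delta\sigma)^2/T$.

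The ripples explain the difference. Each particle passes through zones of strong stretching, where the mass is small and the momentum exchanges heat quickly. A very small departure of the kinetic temperature from that of the bath then transfers the required heat.

The freedom to lower the mass cannot be removed from Theorem 1. If $M\ge\mu\mathbb 1$, formula (14) below gives the standard bound

$$
\sup\rho_{\rm f}\le e^{dT/\mu}\sup\rho_{\rm o}.
$$

Rapid compression is therefore impossible at fixed mass. Theorem 2 shows that, on a torus and with enough time, arbitrarily little of this freedom suffices for exactness.

Our protocols establish existence and a sharp constant. They use fine spatial structure, and we give no bounds that are uniform as the cost approaches its infimum. On $\mathbb R^d$, the mass tensor and its inverse are bounded up to each time $t<T$, but these bounds may deteriorate at spatial infinity as $t\uparrow T$. We have not determined the least dissipation under prescribed bounds on the mass or on the spatial resolution of the controls.

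## Appendix A. Identification of the law

**Lemma A.1.** *Let $H$ be a protocol. Let $m$ be a smooth positive solution of the Fokker–Planck equation on $[0,T]$, of unit mass at every time. Suppose that $\int_0^t\!\int m\,|\partial_pH|<\infty$ for each $t<T$. Then the solution of (1) started from $m_0$ does not explode on $[0,T]$ and has density $m$.*

*Proof.* The noise is additive, so for each noise path the solution map is a diffeomorphism between open sets. The drift has divergence $-\operatorname{tr}M^{-1}$. By a change of variables, the process killed at explosion has density

$$
\tilde m_t(z)=\mathrm E\Bigl[m_0(\check z_t)\exp\int_0^t\operatorname{tr}M^{-1}(\check q_s,t-s)\,ds\ ;\ \text{no explosion}\Bigr].
\tag{14}
$$

Here $\check z_s=(\check q_s,\check p_s)$ solves (1) backwards from the point $z$ at time $t$. By Itô's formula and the Fokker–Planck equation, $m_{t-s}(\check z_s)$ times the exponential weight up to time $s$ is a non-negative local martingale. Fatou's lemma gives $\tilde m_t\le m_t$.

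The hypothesis now shows that the path of $q$, up to explosion and before any $t<T$, has finite expected length. Hence $q$ stays bounded. On bounded sets of positions, applying $\partial_t$ plus the generator to $H$ gives

$$
\partial_tH-|\partial_pH|^2+\operatorname{tr}M^{-1}\le K(H+K).
$$

Also $H\to\infty$ there as $|p|\to\infty$, so $p$ cannot explode. Thus $\tilde m_t$ has unit mass, and $\tilde m_t=m_t$ for $t<T$.

Finally, take a compact set carrying all but $\varepsilon$ of the mass of $m_T$. It carries all but $2\varepsilon$ of the mass of $m_t$ for $t$ near $T$. The coefficients are locally bounded on $[0,T]$, so the probability of leaving a fixed neighbourhood of this set during $[t,T]$, starting from the set, tends to zero as $t\uparrow T$. There is therefore no explosion at time $T$, and $\tilde m_T=m_T$. ∎
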